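# Bayesian Networks under Arbitrary Objective Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing entropy subject to the conditional probability tables of a Bayesian network does not always return the network's joint distribution. Sequential maximum entropy does, but it needs a causal ordering of the variables. We ask whether some other objective function can do without this ordering. We first assume that each of the $n$ variables has at least three values and that tables may contain zeros. We show that any objective is then correct on at most $2^{\binom n2}$ Markov equivalence classes of graphs. Sequential maximum entropy attains this bound. Conversely, every objective that attains it is correct on the same graphs as sequential maximum entropy for some ordering, possibly with the first three steps merged. We then turn to binary variables and tables whose entries lie within a fixed $\varepsilon$ of $1/2$. For sufficiently many variables, we construct a cycle of such networks on which no objective can be correct throughout. It follows that even here, the choice of a correct objective requires $(1-o(1))\,n\log_2 n$ bits of information about the graph, asymptotically as many as an ordering contains.

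## 1 INTRODUCTION

A Bayesian network $(D,KB)$ consists of a directed acyclic graph (DAG) $D$ and a set $KB$ of conditional probability tables. Read as constraints, the tables usually have many models. The independencies of $D$ single out one of them, the product $Pr_D[KB]$.

One may hope that these independencies follow from a general principle of least commitment. For trees they do, since $Pr_D[KB]$ is then the model of $KB$ with the greatest entropy [10]. In general, however, maximum entropy may make independent causes of a common effect dependent. This is its *causality problem*, discussed by Pearl [11], Hunter [7], and Dalkey [5].

The known remedies supply causal information in addition to the constraints. Building on Hunter's work, Lukasiewicz [10] maximizes entropy one variable at a time, along an ordering consistent with $D$. This *sequential maximum entropy* recovers all Bayesian networks and extends to credal networks. Related principles are due to Williamson [17] and Sun et al. [15], and Janzing [8] justifies the sequential rule by the independence of mechanisms.

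These works show that an ordering suffices and that Shannon entropy alone does not. They leave open whether the fault lies with Shannon entropy. A Rényi entropy, a combination of mutual informations, or some quite different function of the joint distribution might recover all networks, or at least far more than one ordering does.

We thus ask: *on how many graphs can a single objective be correct, and which objectives are best?* To our knowledge, this question has not been studied. We allow any acyclic preference relation on joint distributions as an objective, and call it a *criterion*. It need not be continuous, concave, or symmetric.

Our approach is that of revealed preference [14]. A criterion that recovers $(D,KB)$ must prefer $Pr_D[KB]$ to every other model of $KB$. Such a model may itself be the distribution of another network, and we show that the resulting preferences can form cycles. Each step of a cycle refits a distribution to a DAG. How far a single refit can distort correlations has been analyzed by Eliaz et al. [6].

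We obtain the following results:

- If all variables have at least three values and zeros are allowed, then a criterion is correct on at most $2^{\binom n2}$ Markov equivalence classes. Sequential maximum entropy is therefore exactly optimal.
- Under the same assumptions, a criterion that exceeds $63/64$ of this bound contains a hidden ordering. All graphs on which it is correct are covered by sequential maximum entropy for one ordering, possibly with the first three steps merged.
- For every $\varepsilon>0$ and sufficiently many binary variables, no criterion recovers all networks with table entries within $\varepsilon$ of $1/2$. There is even a single such network that defeats all criteria that are invariant under permutations of the variables.
- For such tables and fixed $\varepsilon$, a criterion is correct on at most $2^{\binom n2+o(n\log n)}$ DAGs. Hence $(n!)^{1-o(1)}$ criteria are needed to cover all DAGs, while $n!$ sequential ones suffice.

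Section 2 fixes the notation. Section 3 treats general tables, and Section 4 treats positive ones. Examples and a summary follow in Sections 5 and 6. Complete proofs are in the appendices.

## 2 TECHNICAL PRELIMINARIES

### 2.1 NETWORKS AND THEIR MODELS

Let $U$ be a set of $n\ge3$ variables, each with a finite domain of at least two values. A *Bayesian network* $(D,KB)$ has a DAG $D$ over $U$. For each variable $X$ and each instantiation $\mathbf{pa}(X)$ of its parents, $KB$ specifies a distribution of $X$, called a *row*.

A joint distribution $Q$ is a *model* of $KB$, written $Q\models KB$, iff $Q(X\mid\mathbf{pa}(X))$ equals the specified row whenever $Q(\mathbf{pa}(X))>0$. The product $Pr_D[KB]$ of the tables is the only model that factorizes along $D$. We write
$$Q\to_D P$$
iff $P\ne Q$ and there is a Bayesian network $(D,KB)$ with $Q\models KB$ and $P=Pr_D[KB]$. If $Q$ is strictly positive, then the only candidate for $P$ is the *refit* $\pi_DQ=\prod_X Q(X\mid pa(X))$.

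The *skeleton* of $D$ is its underlying undirected graph, and $D[W]$ is the subgraph induced on $W\subseteq U$. A *v-structure* with *sink* $C$ is an induced subgraph $A\to C\leftarrow B$. Two DAGs are *Markov equivalent* iff they have the same skeleton and the same v-structures. The same distributions then factorize along both [16]. By a *class* we mean a Markov equivalence class.

### 2.2 CRITERIA

A *criterion* is a binary relation $\succ$ on the joint distributions over $U$ that has no cycle $P_1\succ\cdots\succ P_k\succ P_1$. It *recovers* $(D,KB)$ iff $Pr_D[KB]\succ Q$ for every other model $Q$ of $KB$. It *solves* $D$ iff it recovers all Bayesian networks over $D$, that is, iff $Q\to_DP$ implies $P\succ Q$.

Every real function $F$ defines a criterion by $P\succ Q$ iff $F(P)>F(Q)$. Recovery then means that $Pr_D[KB]$ is the unique maximizer of $F$ among the models of $KB$. Note that a criterion compares distributions only. It is not told which network they came from.

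The following lemma allows us to speak of solved classes.

**Lemma 2.1** *If $D$ and $D'$ are Markov equivalent, then the relations $\to_D$ and $\to_{D'}$ coincide.*

A *credal network* gives a nonempty closed convex set of distributions in place of each row. Every model of it is a model of some choice of precise rows from these sets. Hence, if a criterion solves $D$, then in every credal network over $D$, each model that violates the independencies of $D$ is beaten by a model that respects them. Conversely, Bayesian networks are special credal networks. Our bounds on solved graphs thus apply to both kinds of networks.

### 2.3 SEQUENTIAL MAXIMUM ENTROPY AS A CRITERION

Let $\sigma=(X_1,\ldots,X_n)$ be an ordering of $U$, and let $U_i=\{X_1,\ldots,X_i\}$. We write $H_P(U_i)$ for the entropy of the marginal of $P$ on $U_i$. The criteria $\succ_\sigma$ and $\succ'_\sigma$ compare the vectors
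$$(H_P(U_1),\ldots,H_P(U_n))\quad\text{and}\quad(H_P(U_3),\ldots,H_P(U_n)),$$
respectively, in lexicographic order.

Let $\mathcal D_\sigma$ be the set of DAGs in which all arrows point forward in $\sigma$. For a credal network over such a DAG, the $\succ_\sigma$-best model is the sequential maximum entropy model of [10]. Indeed, the rows of later variables put no constraint on the marginal on $U_i$, so both are found by the same $n$ maximizations.

The criterion $\succ'_\sigma$ merges the first three of these maximizations. Let $\mathcal D'_\sigma$ be the set of DAGs in which $D[U_3]$ is not a v-structure and all arrows outside $D[U_3]$ point forward.

**Theorem 2.2 (essentially known; see [10])** *Entropy solves every DAG without v-structures. The criterion $\succ_\sigma$ solves every DAG in $\mathcal D_\sigma$, and $\succ'_\sigma$ solves every DAG in $\mathcal D'_\sigma$.*

Both sets contain a DAG with any given skeleton. Each of the two criteria therefore solves at least $2^{\binom n2}$ classes.

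## 3 GENERAL TABLES

In this section, all variables have at least three values, and tables may contain zeros.

### 3.1 CONFLICTS

Two DAGs $D$ and $D'$ *conflict* iff $Q\to_DP$ and $P\to_{D'}Q$ for some $P$ and $Q$. No criterion solves both. The first conflict comes from the Monty Hall game, a familiar example of a v-structure [12].

**Example 3.1** Let $A$, $B$, and $C$ be the door hiding the prize, the door chosen by the player, and the door opened by the host, respectively.

Under $P$, the doors $A$ and $B$ are independent and uniform, and $C$ is uniform among the doors different from both. This is a network over $A\to C\leftarrow B$. Under $Q$, the door $C$ is uniform, and $A$ and $B$ are then drawn independently and uniformly from the other two. This is a network over $A\leftarrow C\to B$. Table 1 shows both distributions.

Table 1: Probability of Each Outcome

| Outcomes | Number | $P$ | $Q$ |
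|---|---|---|---|
| $A=B\neq C$ | 6 | $1/18$ | $1/12$ |
| $A,B,C$ distinct | 6 | $1/9$ | $1/12$ |

Under both distributions, each variable is uniform, and $C$ given $A,B$ is uniform on the remaining doors. Moreover, each of $A$ and $B$ given $C$ is uniform on the other two doors. Hence each distribution satisfies the tables of the other.

We need two further conflicts.

**Lemma 3.1** *Let all variables have at least three values. Then $D$ and $D'$ conflict if one of the following holds for some $W\subseteq U$:*

*(a) $D[W]$ and $D'[W]$ both have the skeleton $A-C-B$, and exactly one of them is a v-structure.*

*(b) $D[W]$ is $A\to C\leftarrow B$, and $D'[W]$ is $A\to B\leftarrow C$.*

*(c) $W=\{A,B,C,E\}$. In $D[W]$, the variable $C$ is a child of the other three, each of which has at most one parent. In $D'[W]$, the same holds with $B$ in place of $C$.*

Apply (a) with $D'$ being the star rooted at $C$. We see that success on trees already forces the causality problem, whatever the objective.

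**Corollary 3.2** *Let all variables have at least three values. A criterion that solves all directed trees solves no DAG with a v-structure.*

### 3.2 OPTIMAL CRITERIA

By Lemma 3.1(a), two solved DAGs with the same skeleton have the same v-structures. This gives the exact optimum.

**Theorem 3.3** *Let all variables have at least three values. Every criterion solves at most one class per skeleton, and thus at most $2^{\binom n2}$ classes. The criteria $\succ_\sigma$ and $\succ'_\sigma$ attain this bound.*

The next result shows that there is no other way to attain it.

**Theorem 3.4** *Let all variables have at least three values, and let $\succ$ solve more than $\frac{63}{64}\,2^{\binom n2}$ classes. Then there is an ordering $\sigma$ such that one of $\succ_\sigma$ and $\succ'_\sigma$ solves all DAGs solved by $\succ$. If $\succ$ solves $2^{\binom n2}$ classes, then the two criteria solve exactly the same DAGs.*

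The optimum is at most a fraction $4^{n-1}/n!$ of all classes, by the following elementary count.

**Lemma 3.5** *There are at least $n!\,2^{\binom n2}/4^{n-1}$ classes over $n$ variables.*

## 4 POSITIVE TABLES

We now show that an ordering remains necessary, asymptotically, for binary variables and tables without zeros.

### 4.1 MAIN IDEAS

The conflict of Example 3.1 cannot be perturbed into a positive one. In fact, it disappears completely.

**Proposition 4.1** *For three variables with any finite domains, some criterion recovers all networks with strictly positive tables over both $A\to C\leftarrow B$ and $A\leftarrow C\to B$.*

We thus need a different source of cycles. The difficulty is that the uniform distribution factorizes along every DAG, so repeated refitting may simply wear all dependencies away.

We prevent this by a system of conditional independencies that has an *isolated* non-uniform solution within a family of distributions preserved by the corresponding refits. Near this solution, one round of refits pulls the distribution back toward it. We then add one more independence, which the solution violates by a tiny amount. The enlarged round of refits maps a small ball into itself and therefore has a fixed point. No point of the ball satisfies all the independencies, so the fixed point yields a proper cycle.

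That conditional independencies can express algebraic relations is known from other settings; see Boege [2] and Li [9]. Here we also need the solution to be nearly uniform and quantitatively stable under refitting.

### 4.2 CYCLES OF NEARLY UNIFORM NETWORKS

Let $0<\varepsilon<1/2$. A Bayesian network is *$\varepsilon$-flat* iff all its variables are binary and all its table entries lie within $\varepsilon$ of $1/2$.

**Theorem 4.2** *For every $\varepsilon\in(0,1/2)$, there are $n_0=O(\varepsilon^{-2})$ and $\varepsilon$-flat networks $(D_1,KB_1),\ldots,(D_k,KB_k)$ over the same $n_0$ variables, with $k\ge2$, such that the distributions $P_i=Pr_{D_i}[KB_i]$ and $P_0=P_k$ satisfy*
$$P_{i-1}\models KB_i\quad\text{and}\quad P_{i-1}\ne P_i\qquad(1\le i\le k).$$
*Moreover, $|2^{n_0}P_i(\omega)-1|\le\varepsilon$ for every $i$ and every outcome $\omega$.*

A criterion that recovered all these networks would have a cycle. Adding independent uniform variables, we obtain the following.

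**Corollary 4.3** *Over $n\ge n_0$ binary variables, no criterion recovers all $\varepsilon$-flat networks.*

Now place the $k$ networks side by side on disjoint sets of variables. The resulting network has the distribution $P_1\otimes\cdots\otimes P_k$, and its tables are also satisfied by $P_0\otimes\cdots\otimes P_{k-1}$. The latter arises from the former by a cyclic shift of the blocks. A permutation-invariant criterion cannot prefer a distribution to its shift, since repeating the shift would give a cycle.

**Corollary 4.4** *For every $\varepsilon\in(0,1/2)$, there is a single $\varepsilon$-flat network that is not recovered by any criterion invariant under permutations of the variables.*

### 4.3 HOW MUCH OF THE ORDERING IS NEEDED

Theorem 4.2 gives one obstruction on every set of $n_0$ variables. Together, these yield an asymptotic form of Theorem 3.3. Let $\alpha(n)\ge1$ denote the inverse Ackermann function.

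**Theorem 4.5** *For every $\varepsilon\in(0,1/2)$, there is a constant $c$ with the following property. For every criterion over $n$ binary variables, there are at most*
$$2^{\binom n2+c\,n\,\alpha(n)^c}$$
*DAGs over which it recovers all $\varepsilon$-flat networks. The same bound, with an absolute constant $c$, holds for arbitrary domains of at least two values if "$\varepsilon$-flat" is replaced by "with strictly positive tables".*

Combining this with Lemma 3.5 answers our initial question.

**Corollary 4.6** *Fix $\varepsilon\in(0,1/2)$. Suppose that a collection of criteria over $n$ binary variables contains, for each DAG, a criterion that recovers all $\varepsilon$-flat networks over it. Then the collection has at least $n!/2^{O(n\alpha(n)^c)}=(n!)^{1-o(1)}$ members.*

The $n!$ criteria $\succ_\sigma$ form such a collection. Hence $(1\pm o(1))\,n\log_2n$ bits about the graph are necessary and sufficient to name a correct criterion.

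## 5 EXAMPLES

We illustrate Theorem 3.4 for small numbers of ternary variables.

**Example 5.1** Over three variables, there are eight skeletons and eleven classes, since each of the three paths carries two classes. An optimal criterion solves one class per skeleton. By Lemma 3.1(b), at most one of these is a v-structure. There are thus four optimal choices. Three are realized by sequential maximum entropy, one for each choice of the last variable. The fourth is realized by global maximum entropy. This explains the criteria $\succ'_\sigma$.

**Example 5.2** Over four variables, global maximum entropy is no longer optimal. By Theorem 2.2 and Corollary 3.2, it solves exactly the DAGs without v-structures. All 64 skeletons except the three four-cycles have such an orientation, so it solves 61 classes. These include all trees, which by Corollary 3.2 no single $\succ_\sigma$ or $\succ'_\sigma$ covers. Hence the constant $63/64$ in Theorem 3.4 cannot be replaced by one below $61/64$.

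## 6 SUMMARY AND OUTLOOK

We showed that no change of objective removes the causality problem. For variables with at least three values and unrestricted tables, sequential maximum entropy solves as many classes as any criterion can, and we determined the solved classes of all optimal criteria. For nearly uniform binary tables, we showed that a correct criterion still needs asymptotically as much information as an ordering.

The number $n_0$ in our construction is enormous. It would be interesting to know the least number of variables that admits a cycle of positive networks, and whether two positive networks can already form a cycle. We also do not know whether the term $c\,n\,\alpha(n)^c$ in Theorem 4.5 can be reduced to $O(n)$.

## APPENDIX A: PROOFS FOR SECTION 2

**Proof of Lemma 2.1.** For $P=Pr_D[KB]$ with rows $\theta$, we have
$$\sum_\omega Q(\omega)\log P(\omega)=\sum_X\sum_{\mathbf{pa}(X)}Q(\mathbf{pa}(X))\sum_xQ(x\mid\mathbf{pa}(X))\log\theta(x\mid\mathbf{pa}(X)).$$
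By Gibbs' inequality, this is maximal over $\theta$ iff $Q\models KB$. Hence $Q\to_DP$ iff $P\neq Q$ and $P$ maximizes the left side among the distributions that factorize along $D$. This set depends only on the class of $D$. $\square$

**Proof of Theorem 2.2.** Let $P=Pr_D[KB]$, and let $Q\ne P$ be a model of $KB$.

Suppose first that $D$ has no v-structure. Call $\{X\}\cup pa(X)$ the family of $X$. The parents of $X$ are pairwise adjacent, so they lie in the family of the last parent in a consistent ordering. By induction along this ordering, $P$ and $Q$ agree on every family. Thus
$$H(Q)\le\sum_XH_Q(X\mid pa(X))=H(P).$$
Equality would mean that $Q$ factorizes along $D$, and hence that $Q=P$.

For the other claims, let $i$ be least such that $P$ and $Q$ differ on $U_i$. Suppose that $D\in\mathcal D_\sigma$, or that $D\in\mathcal D'_\sigma$ and $i\ge4$. Then $P$ and $Q$ agree on the family of $X_i$, and so
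$$H_Q(X_i\mid U_{i-1})\le H_Q(X_i\mid pa(X_i))=H_P(X_i\mid U_{i-1}).$$
Equality would make $P$ and $Q$ agree on $U_i$. Hence $H_P(U_i)>H_Q(U_i)$, while all earlier entropies are equal.

If $D\in\mathcal D'_\sigma$ and $i\le3$, then the first part applied to $D[U_3]$ gives $H_P(U_3)>H_Q(U_3)$. $\square$

We will also need to carry examples over to more variables and larger domains. Let $W\subseteq U$. For each $X\in U$, fix a surjection $\varphi_X$ from its domain onto a *reduced domain*, which is a single point if $X\notin W$. For a distribution $P$ over the reduced domains of $W$, define $P^\varphi$ by drawing reduced values from $P$ and then, independently for each variable, a uniform element of the corresponding fiber of $\varphi_X$. The map $P\mapsto P^\varphi$ is injective.

**Lemma A.1** *If $Q\to_{D[W]}P$, then $Q^\varphi\to_DP^\varphi$. If the first relation is witnessed by a network with positive tables, then so is the second. The same holds for $\varepsilon$-flat networks if all variables in $U$ are binary.*

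**Proof.** Give each $X\notin W$ uniform rows. For $X\in W$, take the row that the witnessing network assigns to the reduced values of the parents in $W$, and spread each entry uniformly over its fiber. The product of these tables is $P^\varphi$. Under $Q^\varphi$, the choices within the fibers are independent given the reduced values, so $Q^\varphi$ satisfies all these rows. The last two claims are clear from the construction. $\square$

## APPENDIX B: PROOFS FOR SECTION 3

**Proof of Lemma 3.1.** By Lemma A.1, we may assume that $U=W$ and that all domains are $\mathbb Z_3$. Part (a) follows from Example 3.1 and Lemma 2.1.

For (b) and (c), consider the following two distributions of a pair $(\xi,\eta)$:

| $(\xi,\eta)$ | $(0,1)$ | $(0,2)$ | $(1,0)$ | $(2,0)$ |
|---|---|---|---|---|
| $\mu$ | $1/6$ | $1/6$ | $1/3$ | $1/3$ |
| $\nu$ | $1/3$ | $1/3$ | $1/6$ | $1/6$ |

They have the same conditional distributions of $\eta$ given $\xi$ and of $\xi$ given $\eta$. Moreover, $\xi$ is uniform under $\mu$, and $\eta$ is uniform under $\nu$.

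In (b), let $A$ be uniform and independent of $(\xi,\eta)$, and put $B=A+\xi$ and $C=A+\eta$. In (c), let $(A,E)$ be uniform and independent of $(\xi,\eta)$, and put $B=A+E+\xi$ and $C=A+E+\eta$. Let $P$ and $Q$ arise from $\mu$ and $\nu$, respectively. Clearly $P\ne Q$.

Under $P$, the variables other than $C$ are independent and uniform. So $P$ is the product of a network over $D$ in which these variables have uniform rows. The distribution $Q$ satisfies these rows: in (b), $A$ and $B$ are uniform under $Q$, and in (c), any two of $A,B,E$ are independent and uniform under $Q$. It also satisfies the rows of $C$, which are determined by the distribution of $\eta$ given $\xi$. Thus $Q\to_DP$. Symmetrically, $P\to_{D'}Q$. $\square$

**Proof of Theorem 3.4.** By Theorem 3.3, more than $63/64$ of all undirected graphs on $U$ are skeletons of solved DAGs. Therefore:

$(*)$ Every undirected graph on four of the variables is induced by the skeleton of some solved DAG.

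For a triple $T\subseteq U$, put $f(T)=c$ if some solved DAG induces on $T$ a v-structure with sink $c$. Otherwise $f(T)$ is undefined. By Lemma 3.1(b), there is at most one such $c$. By Lemma 3.1(a), an induced path $a-c-b$ in any solved DAG is a v-structure iff $f(abc)=c$. We next observe:

$(**)$ There are no triples $T,T'$ and distinct $x,y\in T\cap T'$ with $f(T)=x$ and $f(T')=y$.

Otherwise, write $T=\{a,x,y\}$ and $T'=\{b,x,y\}$, where $a\neq b$. By $(*)$, some solved DAG induces the path $a-x-y-b$. It would contain both $y\to x$ and $x\to y$.

Call $c\in W$ a *top* of $W$ iff $f(T)=c$ for all triples $T\subseteq W$ that contain $c$.

*Step 1: Every set $W$ of four variables has a top.* Draw an arc from $x\in W$ to $f(W\setminus\{x\})$ whenever the latter is defined. At most one arc leaves each vertex. By $(**)$, any two arcs share a vertex.

Consider a perfect matching $\{a,c\},\{b,d\}$ of $W$. By $(*)$, some solved DAG induces the cycle $a-b-c-d-a$. This cycle has a sink, say $a$. Then $f(abd)=a$, which gives an arc from $c$ to $a$. So each of the three perfect matchings contains exactly one pair that carries an arc. These three pairs form a star or a triangle.

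Suppose that they form a star with center $c$. At least two arcs enter $c$, say $f(abc)=f(acd)=c$. Take a solved DAG that induces this star. It contains $a\to c$, $b\to c$, and $d\to c$. Hence also $f(bcd)=c$, and $c$ is a top.

Suppose that they form a triangle. Then the arcs form a directed cycle, say
$$f(bcd)=b,\qquad f(acd)=c,\qquad f(abd)=a.$$
Take a solved DAG in which $\{c,d\}$ is the only nonadjacent pair in $W$. It contains $c\to b\leftarrow d$, and $c-a-d$ is not a v-structure. So $a$ has an arrow to $c$ or $d$, and acyclicity forces $a\to b$. Within $W$, therefore, $b$ is a child of the other three variables, each of which has at most one parent. By the same argument, a solved DAG in which $\{a,d\}$ is the only nonadjacent pair in $W$ has this form with $c$ in place of $b$. This contradicts Lemma 3.1(c).

*Step 2: Every $W$ with $|W|\ge4$ has a top.* We use induction. Let $|W|\ge5$, let $x\in W$, and let $c$ be a top of $W\setminus\{x\}$. For distinct $a,b\in W\setminus\{c,x\}$, we have $f(abc)=c$, so the top of $\{a,b,c,x\}$ is $c$ or $x$. By $(**)$, it is the same for all $a,b$. This common element is a top of $W$.

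*Step 3: The ordering.* Let $X_n$ be a top of $U$, let $X_{n-1}$ be a top of the rest, and continue down to $X_4$. Name the remaining variables $X_1,X_2,X_3$, with $X_3=f(U_3)$ if this is defined. For every triple $T\ne U_3$, the value $f(T)$ is the last element of $T$ in this ordering $\sigma$.

The v-structures of a solved DAG are determined by its skeleton and $f$. If $f(U_3)$ is defined, they are those of the DAG in $\mathcal D_\sigma$ with that skeleton. Otherwise, they are those of a DAG in $\mathcal D'_\sigma$ with that skeleton. The first claim follows from Lemma 2.1 and Theorem 2.2, and the second then follows from Theorem 3.3. $\square$

**Proof of Lemma 3.5.** For an ordering $\sigma=(X_1,\ldots,X_n)$, consider the DAGs in $\mathcal D_\sigma$ such that:

- the arrows $X_1\to X_3$ and $X_i\to X_{i+1}$ for $i\ge2$ are present;
- the pairs $\{X_1,X_2\}$ and $\{X_i,X_{i+2}\}$ for $i\ge2$ are nonadjacent.

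This fixes $2n-3$ pairs and leaves the others free.

Each such DAG is alone in its class. Indeed, an equivalent DAG contains $X_1\to X_3\leftarrow X_2$. It then contains $X_3\to X_4$, $X_4\to X_5$, and so on, since it has no additional v-structure. Acyclicity determines all other arrows. Finally, each such DAG is consistent with only two orderings. We thus obtain at least $\frac12\,n!\,2^{\binom n2-(2n-3)}$ classes. $\square$

## APPENDIX C: PROOFS FOR SECTIONS 4.1 AND 4.2

**Proof of Proposition 4.1.** Let $D$ be the v-structure and $D'$ the fork. Put $P\succ Q$ iff $P$ is strictly positive and $Q\to_DP$ or $Q\to_{D'}P$. We must show that this relation has no cycle. A cycle would consist of positive distributions. Since refitting is idempotent, it would alternate between $\pi_D$ and $\pi_{D'}$.

Let $Q$ be a member of the cycle that factorizes along $D'$, and let $P=\pi_DQ$ and $Q'=\pi_{D'}P$. All three have the same marginals on $A$ and on $B$. Put $\Lambda(Q)=\mathrm{KL}(Q_A\otimes Q_B\,\|\,Q_{AB})$, where $\mathrm{KL}$ is relative entropy. As in the analysis of the EM algorithm [4],
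$$\Lambda(Q)=\mathrm{KL}(P\|Q)\ge \mathrm{KL}(P\|Q')\ge\Lambda(Q').$$
The first inequality is Gibbs' inequality and is strict unless $Q'=Q$. The second follows by marginalization.

On a cycle, we must thus have $Q'=Q$, and hence $P_{AC}=Q_{AC}$. This means $\sum_bQ(b\mid c)\,Q(b)/Q(b\mid a)=1$ for all $a,c$. Averaging over $c$ gives $\sum_bQ(b)^2/Q(b\mid a)=1$. By the equality case of the Cauchy–Schwarz inequality, $Q(b\mid a)=Q(b)$. So $P=Q$, a contradiction. $\square$

The rest of this appendix proves Theorem 4.2.

### C.1 REFITS AS MOVES ON DENSITIES

Let $\Gamma=\mathbb F_2^d$ with $d\ge2$, and let $\chi_z(x)=(-1)^{z\cdot x}$. All means are uniform means over $\Gamma$. For a real function $p$ on $\Gamma$, let $\hat p(z)$ be the mean of $p\chi_z$. A *density* is a strictly positive function with mean 1. For a subspace $S$, put
$$p_S=\sum_{z\in S}\hat p(z)\chi_z .$$
Thus $p_S(x)$ is the average of $p$ over $x+S^\perp$.

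A *move* is a map
$$Tp=p\,\frac{p_A\,p_B}{p_C\,p_S}$$
of one of the following two kinds:

- $Z(z)$, for $z\ne0$. Here $A=B=C=\{0\}$ and $S=\langle z\rangle$.
- $I(a,b\mid C)$, for a subspace $C$ and vectors $a,b$ that are linearly independent modulo $C$. Here $A=C+\langle a\rangle$, $B=C+\langle b\rangle$, and $S=C+\langle a,b\rangle$. We write $I(a,b)$ if $C=\{0\}$.

The first makes the parity $z\cdot x$ uniform. The second makes the parities $a\cdot x$ and $b\cdot x$ independent given the parities from $C$.

Take one binary variable $Y_g$ for each $g\in\Gamma\setminus\{0\}$, so that $n_0=|\Gamma|-1$. Put $x(y)=\sum_gy_g\,g$. A density $p$ defines the joint distribution $P_p(y)=2^{-n_0}p(x(y))$, which in turn determines $p$.

**Lemma C.1** *For every move $T$, there is a DAG $D_T$ such that $\pi_{D_T}P_p=P_{Tp}$ for all densities $p$. In particular, $Tp$ is a density.*

**Proof.** Choose a basis $z_1,\ldots,z_d$ of $\Gamma$. For $Z(z)$, let it start with $z$. For $I(a,b\mid C)$, let it start with a basis $z_1,\ldots,z_j$ of $C$, followed by $a$ and $b$. Let $g_1,\ldots,g_d$ be the dual basis, and let $U_0$ consist of all variables other than $Y_{g_1},\ldots,Y_{g_d}$.

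For $J\subseteq\{1,\ldots,d\}$, the vectors $g_i$ with $i\notin J$ span $\langle z_i:i\in J\rangle^\perp$. Hence the marginal of $P_p$ on $U_0\cup\{Y_{g_i}:i\in J\}$ is
$$2^{-|U_0|-|J|}\,p_{\langle z_i:\,i\in J\rangle}(x(y)).$$
Start from a complete DAG in which $U_0$ comes first, followed by $Y_{g_1},\ldots,Y_{g_d}$.

For $I(a,b\mid C)$, delete the arrow $Y_{g_{j+1}}\to Y_{g_{j+2}}$. In the chain rule, this replaces the factor $p_S/(2p_A)$ by $p_B/(2p_C)$.

For $Z(z)$, delete all arrows into $Y_{g_1}$. This replaces the factor $p_S/2$ by the marginal of $Y_{g_1}$. That marginal is $1/2$, since the vectors $g\neq g_1$ span $\Gamma$. $\square$

A move fixes $p$ iff its *defect* $p_Cp_S-p_Ap_B$ vanishes. The defect of $Z(z)$ is $\hat p(z)\chi_z$. For $I(a,b\mid C)$, put $m_z=\sum_{w\in C}\hat p(z+w)\chi_w$. Then $p_C=m_0$, $p_A=m_0+m_a\chi_a$, and similarly for $p_B$ and $p_S$. So the defect is
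$$(m_0\,m_{a+b}-m_a\,m_b)\,\chi_{a+b}.\tag{1}$$
In particular, $I(a,b)$ fixes $p$ iff $\hat p(a+b)=\hat p(a)\hat p(b)$.

### C.2 AN ISOLATED SOLUTION

Let $N\ge8$ be a power of two. From now on, all constants in $O(\cdot)$ are absolute. Let
$$\Gamma=V\oplus\langle u,v,e_1,\ldots,e_{64}\rangle,\qquad|V|=N,\qquad|\Gamma|=2^{66}N.$$
Put $e_0=u+e_1+e_2$ and $t_j=e_1+\cdots+e_j$. We assign *weights* $\ell(z)$ to the following vectors:

| Vectors $z$ | $\ell(z)$ |
|---|---|
| $e_j$, for $0\le j\le64$ | $1$ |
| $e_j+u$ and $e_j+v$, for $0\le j\le64$ | $2$ |
| $u+w$ and $v+w$, for $w\in V$ | $3$ |
| $u+v+w$, for $w\in V$ | $4$ |
| $w\in V\setminus\{0\}$ | $6$ |
| $t_j$, for $3\le j\le64$ | $j$ |

These vectors are distinct, since $e_0,\ldots,e_{64},t_3,\ldots,t_{64}$ are distinct and nonzero modulo $V+\langle u,v\rangle$. As $t_1=e_1$ and $t_2=e_0+u$, we have $\ell(t_j)=j$ for all $j$.

By the intermediate value theorem, there is $s>0$ with
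$$Ns^2=1+(N-1)s^6,\qquad 1/N<s^2<2/N.\tag{2}$$
Define $p^*=1+\sum_zs^{\ell(z)}\chi_z$, where the sum is over the weighted vectors. Then
$$\|p^*-1\|_\infty=O(s+Ns^3)=O(N^{-1/2}).$$
We take $N$ so large that $1/2\le p^*\le3/2$.

Let $T_1,\ldots,T_L$, with $L=O(N^2)$, be the following moves in any order:

- **(M1)** $I(u+w,u+w')$ and $I(v+w,v+w')$, for distinct $w,w'\in V$.
- **(M2)** $I(e_j,e_j+u)$, $I(e_j,e_j+v)$, and $I(e_j+u,e_j+v)$, for $0\le j\le64$.
- **(M3)** $I(t_{j-1},e_j)$, for $2\le j\le64$.
- **(M4)** $I(u,v\mid V)$.
- **(M5)** $Z(z)$, for every $z\ne0$ without a weight.

All of them fix $p^*$. For (M1)–(M3), this holds because $\ell(a+b)=\ell(a)+\ell(b)$ in each case. For (M5), it is clear. For (M4), the functions in (1) take the following values at $p^*$:
$$\begin{array}{llll}
\text{on }V^\perp:& m_0=1+(N-1)s^6,& m_u=m_v=Ns^3,& m_{u+v}=Ns^4;\\
\text{off }V^\perp:& m_0=1-s^6,& m_u=m_v=0,& m_{u+v}=0.
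\end{array}\tag{3}$$
So its defect vanishes by (2).

We now show that these moves determine $p^*$ to first order.

**Lemma C.2** *Let $h$ have mean 0. Suppose that for each of $T_1,\ldots,T_L$, the derivative of the defect at $p^*$ in direction $h$ has absolute value at most $\rho$ everywhere on $\Gamma$. Then $\max_z|\hat h(z)|=O(N^3\rho)$.*

**Proof.** For $z$ without a weight, (M5) gives $|\hat h(z)|\le\rho$. For weighted $z$, put $\lambda(z)=\hat h(z)/s^{\ell(z)}$. Write $\approx$ for equality up to $O(N^3\rho)$. Since $s^{-6}<N^3$, each listed move $I(a,b)$ with $\ell(a+b)\le6$ gives
$$\lambda(a+b)\approx\lambda(a)+\lambda(b).$$

Let $w\in V\setminus\{0\}$, and choose $w'\in V\setminus\{0,w\}$. By (M1),
$$\begin{aligned}
\lambda(u)+\lambda(u+w')&\approx\lambda(w')\approx\lambda(u+w)+\lambda(u+w+w'),\\
\lambda(u)+\lambda(u+w+w')&\approx\lambda(w+w')\approx\lambda(u+w)+\lambda(u+w').
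\end{aligned}$$
Adding gives $\lambda(u+w)\approx\lambda(u)$, and hence $\lambda(w)\approx2\lambda(u)$. The same holds with $v$ in place of $u$. With $\tau=\lambda(u)/3$, we get $\lambda\approx3\tau$ on $u+V$ and $v+V$, and $\lambda\approx6\tau$ on $V\setminus\{0\}$.

Put $\beta=\lambda(u+v)$. By (M2),
$$\lambda(e_j+u)\approx\lambda(e_j+v)\approx\beta/2,\qquad\lambda(e_j)\approx3\tau-\beta/2.$$
Since $e_1+e_2=e_0+u$, the move $I(e_1,e_2)$ gives $\beta/2\approx6\tau-\beta$. Thus $\beta\approx4\tau$.

For (M4), the derivative of $m_z$ is $\dot m_z=\sum_{w\in V}\hat h(z+w)\chi_w$. Off $V^\perp$, (1) and (3) give $|\dot m_{u+v}|\le\rho/(1-s^6)\le2\rho$. For $w\in V$, the difference $\hat h(u+v+w)-\hat h(u+v)$ is the mean of $\dot m_{u+v}(\chi_w-1)$. As $\chi_w-1$ vanishes on $V^\perp$, this is $O(\rho)$. Hence $\lambda\approx4\tau$ on all of $u+v+V$.

On $V^\perp$, divide the derivative of (1) by $m_0m_{u+v}=m_um_v=N^2s^6$. This gives
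$$\frac{\dot m_0}{m_0}+\frac{\dot m_{u+v}}{m_{u+v}}-\frac{\dot m_u}{m_u}-\frac{\dot m_v}{m_v}\approx0.$$
The last three fractions are the averages of $\lambda$ over the respective cosets of $V$. The first is $\kappa$ times the average of $\lambda$ over $V\setminus\{0\}$, where $\kappa=(N-1)s^6/m_0\le8/N^2\le1/8$. So $(6\kappa-2)\tau\approx0$, and therefore $\tau\approx0$.

This bounds $\hat h$ at all vectors except $t_3,\ldots,t_{64}$. For these, use (M3), which gives $\hat h(t_j)=s\,\hat h(t_{j-1})+s^{j-1}\hat h(e_j)+O(\rho)$. $\square$

### C.3 CLOSING THE CYCLE

We add the move $T_{L+1}=Z(t_{64})$. It does not fix $p^*$, but its defect there has size only $s^{64}=O(N^{-32})$.

Write densities as $p^*(1+f)$. Here $f$ lies in the space $\mathcal H$ of functions for which $p^*f$ has mean 0. We equip $\mathcal H$ with the Euclidean norm given by $\|f\|^2=\text{mean}(p^*f^2)$. Then
$$\|f\|\le\|f\|_\infty\le\sqrt{2|\Gamma|}\,\|f\|=O(N^{1/2})\,\|f\|.\tag{4}$$

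*Linearization.* Let $E_Sf=(p^*f)_S/p^*_S$. This is the conditional expectation of $f$ under $p^*$, given the parities from $S$. For a move $T$, define $\tilde T$ by $T(p^*(1+f))=p^*(1+\tilde Tf)$. Then
$$1+\tilde Tf=\frac{p^*_Ap^*_B}{p^*_Cp^*_S}\cdot\frac{(1+f)(1+E_Af)(1+E_Bf)}{(1+E_Cf)(1+E_Sf)}.$$
The first factor is 1 for $T_1,\ldots,T_L$, and it is $1+O(N^{-32})$ for $T_{L+1}$.

Let $R_i=E_S-E_A-E_B+E_C$, with the subspaces of $T_i$. Conditional expectations do not increase the supremum norm. So for $\|f\|_\infty\le1/4$, expanding the quotient and using (4) gives
$$\|\tilde T_if-(1-R_i)f\|=\begin{cases}O(N\|f\|^2),&i\le L,\\O(N\|f\|^2+N^{-32}),&i=L+1.\end{cases}\tag{5}$$

Each $R_i$ is an orthogonal projection on $\mathcal H$. For a move $Z(z)$, it equals $E_S$. For a move $I(a,b\mid C)$, the conditional independence holds under $p^*$, so $E_AE_B=E_BE_A=E_C$. Then $E_A+E_B-E_C$ is an orthogonal projection whose range lies in that of $E_S$, and the claim follows.

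*Contraction.* For $i\le L$, the derivative of the defect of $T_i$ in direction $h=p^*f$ is $p^*_Cp^*_S\,R_if$. By (4), Lemma C.2 applies with $\rho=O(N^{1/2})\max_{i\le L}\|R_if\|$. Also $\|f\|\le2|\Gamma|\max_z|\hat h(z)|$. For large $N$, it follows that
$$\|f\|\le N^5\max_{i\le L}\|R_if\|.\tag{6}$$

We now use a standard estimate for cyclic projections (see, e.g., [1]). Put $f_0=f$ and $f_i=(1-R_i)f_{i-1}$. By Pythagoras,
$$\Delta:=\|f\|^2-\|f_L\|^2=\sum_{j\le L}\|R_jf_{j-1}\|^2.$$
For each $i\le L$, we have
$$\|R_if\|\le\|R_if_{i-1}\|+\|f-f_{i-1}\|\le\sum_{j\le i}\|R_jf_{j-1}\|\le\sqrt{L\Delta}.$$
By (6), $\Delta\ge\|f\|^2/(LN^{10})$. Since $L=O(N^2)$, we get for large $N$
$$\|f_{L+1}\|\le\|f_L\|\le(1-N^{-13})\|f\|.\tag{7}$$

*A fixed point.* Let $r=N^{-18}$ and $\|f\|\le r$. Apply $\tilde T_1,\ldots,\tilde T_{L+1}$ in turn. The maps $1-R_i$ do not increase norms. By (5) and induction, the $i$-th iterate for $i\le L$ therefore differs from $f_i$ by at most $i\cdot O(Nr^2)=O(N^{-33})$. For large $N$, it has norm at most $2r$ and supremum norm at most $1/4$, so that (5) applies again. By (7), the last iterate has norm at most
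$$r-N^{-31}+O(N^{-33})+O(N^{-32}),$$
which is at most $r$ for large $N$.

The composition is thus a continuous map of the closed ball of radius $r$ into itself. By Brouwer's theorem, it has a fixed point $f$. We obtain densities
$$p_0=p^*(1+f),\qquad p_i=T_ip_{i-1},\qquad p_{L+1}=p_0.$$

*The cycle is proper.* Suppose that all $p_i$ were equal. Then every move would fix $p_0$. By $T_{L+1}$ and (M3),
$$0=\hat p_0(t_{64})=\prod_{j=1}^{64}\hat p_0(e_j).$$
But $|\hat p_0(e_j)-s|\le\|f\|\le r<s$ for all $j$, a contradiction.

Delete the steps with $p_i=p_{i-1}$. By Lemma C.1, the remaining steps form a cycle of refits of the distributions $P_{p_i}$. All $p_i$ are within $O(N^{-1/2})$ of 1 in supremum norm, and thus within $\varepsilon$ for a suitable $N=O(\varepsilon^{-2})$. Every table entry has the form $a/(a+b)$, where $a$ and $b$ are averages of one such density. It therefore lies in $[(1-\varepsilon)/2,(1+\varepsilon)/2]$. Finally, $n_0=2^{66}N-1=O(\varepsilon^{-2})$. This proves Theorem 4.2. $\square$

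## APPENDIX D: PROOF FOR SECTION 4.3

We use the following consequence of the bounds of Raz [13] and Cibulka and Kynčl [3, Theorem 1.1] on sets of permutations of bounded VC-dimension.

**Theorem D.1 ([3, 13])** *For every $k$, there is a constant $b$ with the following property. Let $\mathcal P$ be a set of orderings of an $m$-element set that does not induce all $k!$ orderings on any $k$-element subset. Then $|\mathcal P|\le2^{b\,m\,\alpha(m)^b}$.*

**Proof of Theorem 4.5.** Take $n_0$ from Theorem 4.2, using $\varepsilon=1/4$ for the claim about positive tables. Call a DAG *good* iff the criterion recovers all $\varepsilon$-flat (resp., positive) networks over it.

Let $W\subseteq U$ have $n_0$ elements, and identify them with the variables of Theorem 4.2. If each of the DAGs $D_i$ of that theorem were induced on $W$ by a good DAG, then Lemma A.1 would give a cycle of the criterion. So there is a DAG $B_W$ over $W$ that is induced by no good DAG. Fix an ordering $\sigma_W$ consistent with $B_W$.

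For an ordering $\sigma$ of $U$, call $W$ *critical* iff $\sigma$ induces $\sigma_W$ on $W$. Choose a maximal family of critical sets, any two of which share at most one variable. Let $m(\sigma)$ be its size.

Orient a uniformly random undirected graph on $U$ along $\sigma$. Each chosen set $W$ induces $B_W$ with probability $\delta=2^{-\binom{n_0}2}$. These events are independent, since they involve disjoint sets of pairs. If one of them occurs, the DAG is not good. Every DAG is consistent with some ordering, so the number of good DAGs is at most
$$2^{\binom n2}\sum_\sigma(1-\delta)^{m(\sigma)}.\tag{8}$$

To bound the sum, we encode each $\sigma$. Join two variables iff they lie in a common chosen set. By maximality, every critical set contains an edge of this graph. Greedy coloring gives a proper coloring $\gamma:U\to\{0,1,2,\ldots\}$ in which the color of each vertex is at most its degree. Hence
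$$|\gamma|:=\sum_X\gamma(X)\le n_0^2\,m(\sigma).$$
Let $\gamma'$ be the sequence of colors read along $\sigma$, so that $|\gamma'|=|\gamma|$. The ordering $\sigma$ is determined by $\gamma$, $\gamma'$, and its restrictions to the color classes.

No color class $Y$ contains a critical set. So the restriction of $\sigma$ to $Y$ is one of the orderings of $Y$ that induce $\sigma_W$ on no $n_0$-element subset $W\subseteq Y$. By Theorem D.1, there are at most $\beta^{|Y|}$ of these, where $\beta=2^{b\,\alpha(n)^b}$ and $b$ depends only on $n_0$. Thus each pair $(\gamma,\gamma')$ arises from at most $\beta^n$ orderings.

Put $q=(1-\delta)^{1/(2n_0^2)}<1$. Then $(1-\delta)^{m(\sigma)}\le q^{|\gamma|+|\gamma'|}$. Summing over all pairs of vectors of $n$ nonnegative integers, we obtain
$$\sum_\sigma(1-\delta)^{m(\sigma)}\le\beta^n\sum_{\gamma,\gamma'}q^{|\gamma|+|\gamma'|}=\beta^n(1-q)^{-2n}.$$
Since $q$ depends only on $n_0$, the theorem follows from (8). $\square$

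## References

[1] H. H. Bauschke and J. M. Borwein. On projection algorithms for solving convex feasibility problems. *SIAM Review*, 38, 1996.

[2] T. Boege. *The Gaussian Conditional Independence Inference Problem*. PhD thesis, Universität Magdeburg, 2022.

[3] J. Cibulka and J. Kynčl. Tight bounds on the maximum size of a set of permutations with bounded VC-dimension. *J. Combin. Theory Ser. A*, 119, 2012. arXiv:1104.5007.

[4] I. Csiszár and G. Tusnády. Information geometry and alternating minimization procedures. *Statistics & Decisions*, Supplement 1, 1984.

[5] N. C. Dalkey. Entropy and belief networks. In *Proc. UAI*, pages 55–58, 1992.

[6] K. Eliaz, R. Spiegler, and Y. Weiss. Cheating with (recursive) models. arXiv:1911.01251, 2019.

[7] D. Hunter. Causality and maximum entropy updating. *Int. J. Approx. Reasoning*, 3, 1989.

[8] D. Janzing. Causal versions of maximum entropy and principle of insufficient reason. arXiv:2102.03906, 2021.

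[9] C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Trans. Inf. Theory*, 69, 2023.

[10] T. Lukasiewicz. Credal networks under maximum entropy. In *Proc. UAI*, 2000. arXiv:1301.3873.

[11] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[12] J. Pearl and D. Mackenzie. *The Book of Why*. Basic Books, 2018.

[13] R. Raz. VC-dimension of sets of permutations. *Combinatorica*, 20, 2000.

[14] M. K. Richter. Revealed preference theory. *Econometrica*, 34, 1966.

[15] X. Sun, D. Janzing, and B. Schölkopf. Causal inference by choosing graphs with most plausible Markov kernels. In *Proc. Int. Symp. on Artificial Intelligence and Mathematics*, 2006.

[16] T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *Proc. UAI*, 1990.

[17] J. Williamson. *Bayesian Nets and Causality*. Oxford University Press, 2005.
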